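# When is the partial Mantel hypothesis testable? Conditional independence of dyadic data without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial Mantel test and the multiple regression quadratic assignment procedure (MRQAP) ask whether two networks are related after controlling for a third, often geographic distance. Their existing theory concerns regression coefficients. The nonparametric form of the question is conditional independence given a continuous variable, which is untestable for independent observations. We show that for dyadic data the answer depends on the geometry of the control. Assume only that the units are sampled independently and that their sites have a bounded density. We give a necessary and sufficient condition on the control for the existence of a finite-sample valid test that is consistent whenever at least one network is a function of unit features. A norm satisfies the condition if and only if its unit sphere has no flat piece. Such a test therefore exists for Euclidean distance in the plane, but not for Manhattan distance or for distance along a line. When both networks have idiosyncratic noise, we identify exactly which alternatives can be detected. Finally, for Euclidean and great-circle distance and the usual covariate networks, a studentized MRQAP with many distance classes gives uniformly valid root-$n$ inference, however irregularly the outcome depends on distance.

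## 1. Introduction to conditional independence for dyadic data

Many studies ask whether two pairwise measurements are related once distance is accounted for. Ecologists compare genetic and environmental dissimilarity among equally distant sites. Sociologists ask whether similar people form ties more often than their proximity explains. The standard tools are the partial Mantel test (Mantel, 1967; Smouse et al., 1986) and MRQAP (Krackhardt, 1988; Dekker et al., 2007). Both remove the effect of distance by regression and then permute the units.

The validity of these tests has long been disputed (Raufaste and Rousset, 2001; Guillot and Rousset, 2013). Shi and Ding (2024) gave them a rigorous theory for independently sampled units. They proved that studentized MRQAP is exact when the covariate network is independent of the other networks, and asymptotically valid when its coefficient in a linear model is zero. Later work treats finite-sample tests in linear models (Guo et al., 2026), Poisson regression (Dekker and Krause, 2026) and specification testing (Hounyo et al., 2026). Nonparametric dyadic regression has been studied under Hölder conditions (Graham et al., 2020).

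A zero linear coefficient does not capture the question, since two nonlinear functions of distance can be partially correlated. The model-free hypothesis is conditional independence, which Shi and Ding (2024) mention as an analogue of their strong null. Here there is a well-known obstacle. For independent observations and a continuous conditioning variable, no valid test has power above its level against any alternative (Shah and Peters, 2020). The usual remedies assume that a conditional distribution is known (Candès et al., 2018), or that it varies regularly with the conditioning variable (Neykov et al., 2021; Boeken et al., 2026).

We determine when dyadic data escape this obstacle. First, we characterize the control networks for which conditional independence is testable without such assumptions. For a norm, the condition is that the unit ball has no facet. Second, for these controls, when they are atomless, we prove a zero–one law: each alternative is either invisible to every valid test or detected by one universal test. Third, for Euclidean and great-circle distance we give an explicit MRQAP that performs as well as an oracle who knows both regressions on distance.

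The mechanism is classical in harmonic analysis. Averaging over a sphere damps oscillations, so isotropic positive definite functions are smooth (Schoenberg, 1938) and distance distributions are regular (Falconer, 1985; Bourgain, 1986; Mattila and Sjölin, 1999). Our use of Wiener's averaging argument for general norms follows Kolountzakis (2004). Frees (1994) found a related gain in estimating the density of interpoint distances. We also use the link between testability and weak closure (Dembo and Peres, 1994), which Boeken et al. (2026) apply to conditional independence under an assumed equicontinuity. In our setting the regularity is a consequence of the geometry and need not be assumed.

Section 2 gives the model, Section 3 the theory of testability, and Section 4 the explicit procedures. Section 5 discusses limitations. All proofs are in the supplementary material.

**Notation.** We write $(a,b,c)$ for the dyad $(a_{12},b_{12},c_{12})$, and $N=n(n-1)/2$. For symmetric arrays, $\langle x,y\rangle=N^{-1}\sum_{i<j}x_{ij}y_{ij}$, $\|x\|_n^2=\langle x,x\rangle$ and $x_{i\cdot}=(n-1)^{-1}\sum_{j\ne i}x_{ij}$. For a permutation $\pi$, let $B_\pi=(b_{\pi(i)\pi(j)})$. Constants hidden in $\lesssim$ depend only on the site space, the control and the density bound $M$ below.

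## 2. Basic setting and model

Fix a compact metric space $\mathbb T$ of sites, a probability measure $\mu$ on it, a constant $M\ge1$, and a bounded, measurable, symmetric *control* $\gamma:\mathbb T^2\to\mathbb R^q$.

**Assumption 2.1.** The unit features $U_1,U_2,\ldots$ are i.i.d. in a standard Borel space. The dyad errors $\zeta_{ij}=\zeta_{ji}$, $i<j$, are i.i.d. uniform on $[0,1]$ and independent of the features. The site $T_i=\tau(U_i)$ has density at most $M$ with respect to $\mu$. For $i\neq j$,
$$
(a_{ij},b_{ij})=F(U_i,U_j,\zeta_{ij})\in[0,1]^2,\qquad c_{ij}=\gamma(T_i,T_j),
$$
where $\tau$ and $F$ are measurable and $F$ is symmetric in its first two arguments.

Let $\mathcal P$ be the class of all such models. We observe the $n\times n$ arrays $A$, $B$ and $C$. The networks may depend on the sites in any way, and the range $[0,1]$ is no restriction when testing conditional independence.

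We call $B$ *noiseless* if $b_{12}$ is a function of $(U_1,U_2)$, and similarly for $A$. Every dissimilarity computed from unit attributes is noiseless, as is every covariate network in Shi and Ding (2024).

Define the residuals and the expected conditional covariance by
$$
e=a-\mathbb E(a\mid c),\qquad f=b-\mathbb E(b\mid c),\qquad \psi=\mathbb E(ef).
$$
Each of the following hypotheses implies the next:
$$
\mathrm H_{0\mathrm s}: B\perp\!\!\!\perp(A,C),\qquad 
\mathrm H_{0\mathrm c}: a\perp\!\!\!\perp b\mid c,\qquad 
\mathrm H_{0\mathrm w}:\psi=0 .
$$
We call $\mathrm H_{0\mathrm c}$ the *partial Mantel hypothesis* and write $\mathcal P_0$ for the models satisfying it. It says that the two measurements are independent among pairs at a given distance. The hypothesis $\mathrm H_{0\mathrm w}$ says that $b$ has coefficient zero when $a$ is projected on $b$ and an arbitrary function of $c$.

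**Definition 2.1.** A model $P\in\mathcal P$ is *undetectable* if, for every $n$ and every possibly randomized test $\varphi_n(A,B,C)$,
$$
\mathbb E_P\varphi_n\le\sup_{P'\in\mathcal P_0}\mathbb E_{P'}\varphi_n .
$$

## 3. Theory for testability

### 3.1 A necessary and sufficient condition on the control

For a measurable region $E\subset\mathbb T$, the distribution of the control within $E$ is the measure
$$
\nu_E(J)=(\mu\otimes\mu)\{(t,t')\in E^2:\gamma(t,t')\in J\}.
$$

**Definition 3.1.** The control $\gamma$ is *smoothing* if the family of all $\nu_E$ is relatively compact in total variation.

Informally, the histogram of distances within a region cannot oscillate rapidly, however irregular the region is. This is a property of $\gamma$ and $\mu$ alone.

**Theorem 3.1 (Testability).** Fix $\alpha\in(0,1)$.

1. If $\gamma$ is smoothing, there are tests $\varphi_n$ such that $\sup_{P\in\mathcal P_0}\mathbb E_P\varphi_n\le\alpha$ for every $n$, and $\mathbb E_P\varphi_n\to1$ for every $P\in\mathcal P\setminus\mathcal P_0$ under which $A$ or $B$ is noiseless.
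2. If $\gamma$ is not smoothing, there is an undetectable $P$ under which $B$ is noiseless and $\psi>0$.

The level in part 1 holds over the entire null, including models with two noisy networks and discontinuous regressions.

### 3.2 Distances as controls

A norm on $\mathbb R^d$ *has a facet* if $\{x:\|x\|=|u^\top x|\}$ has positive Lebesgue measure for some $u$. Equivalently, its unit sphere contains a flat piece of positive area. Every norm on $\mathbb R$ has a facet.

**Theorem 3.2 (Geometry of the control).** Let $\mu$ be uniform on $[0,1]^d$ and let $\gamma(t,t')=\|t-t'\|$. Then $\gamma$ is smoothing if and only if the norm has no facet. Great-circle distance on the two-dimensional sphere, with $\mu$ uniform, is also smoothing.

Table 1 combines the two theorems.

**Table 1.** Existence of a valid test that is consistent against all alternatives with a noiseless network.

| Control | Does such a test exist? |
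|---|---|
| Euclidean distance, $d\ge2$ | Yes |
| $\ell_p$ distance, $1<p<\infty$, $d\ge2$ | Yes |
| Great-circle distance | Yes |
| Manhattan or maximum distance | No |
| Distance along a line | No |

**Example 3.1 (Identical networks on a line).** Let $T_i$ and $\Theta_i$ be independent and uniform on $[0,1]$, and set
$$
a_{ij}=b_{ij}=\mathbf 1\{\cos2\pi(\Theta_i-\Theta_j)>0\},\qquad c_{ij}=|T_i-T_j|.
$$
The networks are identical and independent of the sites, yet the model is undetectable. Replacing $\Theta_i$ by $mT_i \bmod 1$ makes $a$ a function of $c$, which gives a null model. As $m\to\infty$, the pair $(T_i,mT_i\bmod1)$ converges in law to $(T_i,\Theta_i)$. The argument for (B.1) below then shows that every rejection probability converges.

This construction fails in the plane. There the wave $\cos\{\xi^\top(t-t')\}$, averaged over the circle $|t-t'|=r$, equals the Bessel function $J_0(r|\xi|)$, which vanishes at high frequency.

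### 3.3 Two noisy networks

When both networks have idiosyncratic errors, their dependence may come from a hidden cause that belongs to the dyad and is unrelated to its units.

**Definition 3.2.** A model is *masked* if there is a real random variable $H$, on an extension of the probability space, such that
$$
H\perp\!\!\!\perp(U_1,U_2)\mid c\qquad\text{and}\qquad a\perp\!\!\!\perp b\mid(c,H).\tag{3.1}
$$

Call $\gamma$ *atomless* if $\mu\{t':\gamma(t,t')=r\}=0$ for all $t$ and $r$. All controls in Table 1 are atomless.

**Theorem 3.3 (Zero–one law).** Let $\gamma$ be smoothing and atomless. Every masked model is undetectable. Against every other model, the tests of Theorem 3.1 have power tending to one.

If the law of $(a,b)$ given $(U_1,U_2)$ depends only on $c$, then the model is masked, with $H$ encoding $(a,b)$. This recovers the phenomenon of Shah and Peters (2020). All power therefore comes from the dependence between dyads that share a unit, which is usually regarded as a nuisance.

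The density bound cannot be dropped from the null. To see this, draw $m$ units from any $P$ and take the uniform distribution on them as a new population, with $a=b=0$ for a unit paired with itself. For atomless $\gamma$, the pair $(a,b)$ is then a function of $c$. A sample of size $n$ from this random null model is within total variation $n^2/m$ of a sample from $P$. Kim et al. (2022) use this resampling argument for independent data.

## 4. MRQAP with distance classes

The tests of Section 3 establish existence and are not meant for computation. We now give explicit ones. In this section $c$ is Euclidean distance on $[0,1]^d$ with $d\ge2$, or great-circle distance, and its range is $[0,D]$.

### 4.1 Test statistic and its sampling distribution

For a bounded random variable $z$, let $\|z\|_*$ be the sum of the singular values of the kernel $\mathbb E(z\mid U_1,U_2)$. We need a bound on $\|b\|_*$, and no such bound on $a$. The bound usually follows from how the analyst constructs $B$.

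**Example 4.1 (Common covariate networks).** Let $h$ take values in a separable Hilbert space.

- If $\mathbb E(b\mid U_1,U_2)$ is the inner product of $h(U_1)$ and $h(U_2)$ with $\|h\|\le1$, then $\|b\|_*\le1$. This covers same-group indicators and random dot product graphs.
- Call $B$ of *negative type* if $b_{ij}=\|h(U_i)-h(U_j)\|^2$. Shifting $h$ so that $\|h\|\le1$ and expanding the square gives $\|b\|_*\le4$. This covers Euclidean, Manhattan, Hamming and tree distances between attributes of any dimension, scaled to $[0,1]$.
- A stochastic block model with $m$ blocks has $\|b\|_*\le\sqrt m$.

In each case the attributes may be arbitrary functions of the site.

**Definition 4.1 (MRQAP with $k$ distance classes).**

1. Split $[0,D]$ into $k$ intervals of equal length. Let $\Pi$ replace each entry of an array by the mean over all dyads whose distance lies in the same interval. Set $\hat e=A-\Pi A$ and $\hat f=B-\Pi B$.
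2. Compute
$$
\hat\psi=\langle\hat e,\hat f\rangle,\qquad 
\hat\eta=\frac1n\sum_{i=1}^n\{(\hat e\hat f)_{i\cdot}-\hat\psi\}^2,\qquad 
W=\frac{\sqrt n\,\hat\psi}{2\hat\eta^{1/2}},
$$
where $\hat e\hat f$ is the entrywise product and $W=0$ if $\hat\eta=0$.
3. Let $W^\pi$ be the statistic computed from $(A,B_\pi,C)$. The $p$-value is the fraction of permutations with $|W^\pi|\ge|W|$.

Distance classes are familiar in ecology (Lichstein, 2007), and $W$ is a dyadic version of the generalised covariance measure of Shah and Peters (2020). Step 3 is the permute-$b$ strategy of Shi and Ding (2024), which builds on DiCiccio and Romano (2017).

Let $\eta$, $\eta_e$ and $\eta_b$ be the variances of $\mathbb E(ef\mid U_1)$, $\mathbb E(e\mid U_1)$ and $\mathbb E(b\mid U_1)$. For $\eta_0>0$, let $\mathcal P(L,\eta_0)$ consist of the models with $\|b\|_*\le L$ and $\min(\eta,\eta_e,\eta_b)\ge\eta_0$. These non-degeneracy conditions parallel those of Shi and Ding (2024).

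**Theorem 4.1 (Oracle approximation).** For all $P\in\mathcal P$, $n\ge2$ and $k\ge1$,
$$
\mathbb E\,|\hat\psi-\langle e,f\rangle|\lesssim\frac{1+\|b\|_*}{\sqrt k}+\frac k{n^2}+\frac1n.\tag{4.1}
$$
Suppose that
$$
k/n\to\infty\qquad\text{and}\qquad k/n^{3/2}\to0.\tag{4.2}
$$
Then $\sqrt n(\hat\psi-\psi)/(2\hat\eta^{1/2})$ converges in law to $\mathcal N(0,1)$, uniformly over $\mathcal P(L,\eta_0)$.

With $k\asymp n^{4/3}$, the estimator is within $O(n^{-2/3})$ of the oracle $\langle e,f\rangle$, although $\mathbb E(a\mid c)$ may be any measurable function. The procedure uses neither $L$ nor $M$.

### 4.2 Permutation distribution

**Theorem 4.2 (Validity of MRQAP).** The test in Definition 4.1 has level $\alpha$ under $\mathrm H_{0\mathrm s}$ for all $n$ and $k$. Under (4.2), the Kolmogorov distance between the permutation distribution of $W^\pi$ and $\mathcal N(0,1)$ tends to zero in probability, uniformly over $\mathcal P(L,\eta_0)$. Hence the rejection probability tends to $\alpha$ uniformly over the models in this class that satisfy $\mathrm H_{0\mathrm w}$.

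Condition (4.2) asks for more classes than units. In the plane this order cannot be lowered.

**Proposition 4.1 (Too few classes).** Let $d=2$, $M\ge4/\pi$ and $k=o(n)$. There is a sequence of models in $\mathcal P_0\cap\mathcal P(1,2^{-12})$ along which the test in Definition 4.1 rejects with probability tending to one.

### 4.3 An omnibus test at the parametric rate

For $B$ of negative type, define
$$
\Delta=\int_{[0,1]^3}\big|\mathbb E\operatorname{Cov}\big(\mathbf 1\{a\le x,\,c\le Dr\},\ \exp(-sb)\mid c\big)\big|\,dx\,dr\,ds .
$$
Let $\hat\Delta$ replace each expected covariance by the corresponding $\hat\psi$ with $k=n$.

**Theorem 4.3.** Among models in which $B$ is of negative type, $\Delta=0$ if and only if $\mathrm H_{0\mathrm c}$ holds, and
$$
\mathbb E|\hat\Delta-\Delta|\le\kappa/\sqrt n,
$$
where $\kappa$ depends only on the site space and $M$. Thus, for $\alpha<1/2$, rejecting when $\hat\Delta>\kappa/(\alpha\sqrt n)$ has level $\alpha$ for every $n$, and has power at least $1-\alpha$ whenever $\Delta>2\kappa/(\alpha\sqrt n)$. The rate is optimal: some model with $\Delta\gtrsim\alpha/\sqrt n$ gives every level-$\alpha$ test power less than $2\alpha$.

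This result needs no non-degeneracy condition.

## 5. Discussion

Whether one can control for distance without a model depends on the distance. A curved norm regularizes the conditional distribution of any noiseless network, and this is enough for valid and consistent testing. A norm with a facet does not.

The results have limits. First, they concern independently sampled units, so spatial patterns are fixed features of the population. Independence of two random fields, the null considered by Guillot and Rousset (2013), is a different hypothesis. So is conditional independence of unit attributes given the site, to which the theorem of Shah and Peters (2020) still applies. Second, we report no simulations, and the choice of $k$ in small samples needs study. Third, it remains to decide which least-cost distances are smoothing. The same question for fractal habitats is related to Falconer's distance problem.

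## References

Barbour, A. D. and Chen, L. H. Y. (2005). The permutation distribution of matrix correlation statistics. In *Stein's Method and Applications*. World Scientific.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Bourgain, J. (1986). A Szemerédi type theorem for sets of positive density in $\mathbb R^k$. *Israel J. Math.* 54.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Dekker, D., Krackhardt, D. and Snijders, T. A. B. (2007). Sensitivity of MRQAP tests to collinearity and autocorrelation conditions. *Psychometrika* 72.

Dekker, D. and Krause, R. W. (2026). Permutation tests for Poisson network regression: double semi-partialling, studentized statistics and actor effects. arXiv:2611.34219.

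Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. *J. Amer. Statist. Assoc.* 112.

Falconer, K. J. (1985). On the Hausdorff dimensions of distance sets. *Mathematika* 32.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* 89.

Graham, B. S., Niu, F. and Powell, J. L. (2020). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Guillot, G. and Rousset, F. (2013). Dismantling the Mantel tests. *Methods Ecol. Evol.* 4.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22.

Hounyo, U., Lin, J. and Song, X. (2026). Specification testing for dyadic regression models. arXiv:2607.26366.

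Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.

Kolountzakis, M. N. (2004). Distance sets corresponding to convex bodies. *Geom. Funct. Anal.* 14.

Krackhardt, D. (1988). Predicting with networks: nonparametric multiple regression analysis of dyadic data. *Social Networks* 10.

Lichstein, J. W. (2007). Multiple regression on distance matrices: a multivariate spatial analysis tool. *Plant Ecology* 188.

Lovász, L. and Szegedy, B. (2009). Contractors and connectors of graph algebras. *J. Graph Theory* 60.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Research* 27.

Mattila, P. and Sjölin, P. (1999). Regularity of distance measures and sets. *Math. Nachr.* 204.

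Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Raufaste, N. and Rousset, F. (2001). Are partial Mantel tests adequate? *Evolution* 55.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shi, L. and Ding, P. (2024). Asymptotic theory of the quadratic assignment procedure for dyadic data analysis. arXiv:2411.00947.

Smouse, P. E., Long, J. C. and Sokal, R. R. (1986). Multiple regression and correlation extensions of the Mantel test of matrix correspondence. *Systematic Zoology* 35.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

# Supplementary material

## A. Lemmas

### A.1 Regularity of regressions on the control

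For $\phi,\phi'\in L^2(\mu)$, define the signed measure
$$
\nu_{\phi,\phi'}(J)=\iint\phi(t)\phi'(t')\mathbf 1\{\gamma(t,t')\in J\}\,\mu(dt)\mu(dt'),
$$
and let $\mathcal V=\{\nu_{\phi,\phi'}:\|\phi\|_2,\|\phi'\|_2\le1\}$. Fix a finite measure $\lambda$ that dominates $\nu_{\mathbb T}$, and identify these measures with their $\lambda$-densities.

Let $\mathcal I_k$ be finite partitions of a box containing the range of $\gamma$, with mesh tending to zero. Write $\bar\nu$ for the function that equals the $\lambda$-average of $\nu$ on each cell, and set
$$
\omega_k=\sup_{\nu\in\mathcal V}\|\nu-\bar\nu\|_{L^1(\lambda)} .
$$
Under a model $P$, let $\mathbb E_k$ denote conditional expectation given the cell that contains $c$.

**Lemma A.1.** The following are equivalent: $\gamma$ is smoothing; $\mathcal V$ is relatively compact in total variation; $\omega_k\to0$.

*Proof.* Every $\nu_E$ lies in $\mathcal V$, so the second statement implies the first. Suppose that $\gamma$ is smoothing. By the symmetry of $\gamma$,
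$$
2\nu_{\mathbf 1_E,\mathbf 1_{E'}}=\nu_{E\cup E'}+\nu_{E\cap E'}-\nu_{E\setminus E'}-\nu_{E'\setminus E},
$$
so these measures form a relatively compact set. Its closed absolutely convex hull is compact. By the layer-cake formula, a multiple of that hull contains every $\nu_{\phi,\phi'}$ with $|\phi|,|\phi'|\le R$. Truncating $\phi$ and $\phi'$ at $R$ moves an element of $\mathcal V$ by at most $2/R$. Hence $\mathcal V$ is totally bounded.

The maps $\nu\mapsto\bar\nu$ are finite-rank contractions of $L^1(\lambda)$ that converge pointwise to the identity. Such maps converge uniformly on a bounded set exactly when that set is relatively compact. ∎

**Lemma A.2.** Under any $P\in\mathcal P$, every random variable with $|z|\le1$ satisfies
$$
\mathbb E|\mathbb E(z\mid c)-\mathbb E_kz|\le M(1+\|z\|_*)\,\omega_k .
$$
The same bound holds for $|\mathbb E\{zg(c)\}|$ whenever $|g|\le1$ and $\mathbb E_kg(c)=0$.

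*Proof.* Take the singular value decomposition $\mathbb E(z\mid U_1,U_2)=\sum_m s_m\phi_m(U_1)\phi_m'(U_2)$. Let $p$ be the density of $T_1$, put $u_m(t)=p(t)\mathbb E\{\phi_m(U_1)\mid T_1=t\}$, and define $u_m'$ likewise. The functions $u_m$, $u_m'$ and $p$ have squared $L^2(\mu)$ norm at most $M$.

The law of $c$ is $\nu_0=\nu_{p,p}$, and the measure $\mathbb E(z;c\in\cdot)$ is $\nu_z=\sum_m s_m\nu_{u_m,u_m'}$. Therefore
$$
\|\nu_0-\bar\nu_0\|_1\le M\omega_k,\qquad\|\nu_z-\bar\nu_z\|_1\le M\|z\|_*\omega_k .
$$
On cells of positive probability, $\mathbb E_kz=\bar\nu_z/\bar\nu_0\in[-1,1]$. Integrating over these cells,
$$
\mathbb E|\mathbb E(z\mid c)-\mathbb E_kz|=\int\Big|(\nu_z-\bar\nu_z)-\frac{\bar\nu_z}{\bar\nu_0}(\nu_0-\bar\nu_0)\Big|\,d\lambda\le M(1+\|z\|_*)\omega_k .
$$
The last claim follows from $\mathbb E\{zg(c)\}=\mathbb E[\{\mathbb E(z\mid c)-\mathbb E_kz\}g(c)]$. ∎

For distances, we always take $\lambda$ to be Lebesgue measure on the range $[0,D]$, and $\mathcal I_k$ to be $k$ equal intervals.

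**Lemma A.3.** For a norm without facets, $\omega_k\to0$. For Euclidean distance with $d\ge2$ and for great-circle distance, $\omega_k\lesssim k^{-1/2}$.

*Proof.* **Step 1. Reduction to waves.** Let $\sigma$ be the finite measure on the unit sphere of the norm for which $dx=r^{d-1}dr\,\sigma(d\theta)$. Put
$$
j_\xi(r)=r^{d-1}\int \exp(ir\xi^\top\theta)\,\sigma(d\theta).
$$
Extend $\phi$ and $\phi'$ by zero outside the cube. By Plancherel's theorem,
$$
\int\phi(t+x)\phi'(t)\,dt=\int \exp(i\xi^\top x)\,w(\xi)\,d\xi\qquad\text{with }\int|w|\le\|\phi\|_2\|\phi'\|_2 .
$$
Polar coordinates give $\nu_{\phi,\phi'}(r)=\int j_\xi(r)w(\xi)\,d\xi$. Hence
$$
\omega_k\le\sup_\xi\|j_\xi-\bar j_\xi\|_1\le\sup_\xi\min\{2\|j_\xi\|_1,\ (D/k)\|j_\xi'\|_1\}.\tag{A.1}
$$

**Step 2. Norms without facets.** Since $\|j_\xi'\|_1\lesssim1+|\xi|$, it suffices to show that $\|j_\xi\|_1\to0$ as $|\xi|\to\infty$.

First, $\sigma$ charges no hyperplane. Indeed, if $\sigma\{u^\top\theta=s\}>0$ with $u\neq0$, the cone over this set has positive volume. Then $s\ne0$ and $\|x\|=|u^\top x/s|$ on the cone, which gives a facet.

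By the Cauchy–Schwarz inequality and Fubini's theorem,
$$
\|j_\xi\|_1^2\lesssim\int_0^D\Big|\int \exp(ir\xi^\top\theta)\,\sigma(d\theta)\Big|^2dr\le\iint\min\Big\{D,\frac2{|\xi^\top(\theta-\theta')|}\Big\}\sigma(d\theta)\sigma(d\theta').
$$
Any sequence with $|\xi|\to\infty$ has a subsequence along which $\xi/|\xi|$ converges to some $u$. Along it, the integrand tends to zero unless $u^\top\theta=u^\top\theta'$, which is a null set. Dominated convergence finishes this step.

**Step 3. Euclidean distance.** Here $j_\xi(r)=r^{d-1}\Omega(r|\xi|)$ with $\Omega(s)=(2\pi)^{d/2}s^{1-d/2}J_{d/2-1}(s)$. For $d\ge2$, the standard Bessel bounds give $|\Omega(s)|+|\Omega'(s)|\lesssim(1+s)^{-1/2}$. Thus
$$
\|j_\xi\|_1\lesssim(1+|\xi|)^{-1/2},\qquad\|j_\xi'\|_1\lesssim(1+|\xi|)^{1/2}.
$$
The minimum in (A.1) is at most the geometric mean of its two terms, which is $\lesssim k^{-1/2}$.

**Step 4. Great-circle distance.** By the Funk–Hecke formula, $\nu_{\phi,\phi'}=\sum_{\ell\ge0}w_\ell j_\ell$. Here $j_\ell(r)=\tfrac12\sin r\,P_\ell(\cos r)$ with $P_\ell$ the Legendre polynomial, and $w_\ell$ is the inner product of the degree-$\ell$ harmonic components of $\phi$ and $\phi'$. So $\sum|w_\ell|\le\|\phi\|_2\|\phi'\|_2$, and (A.1) holds with $\ell$ in place of $\xi$.

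For $\ell\ge1$ we have $(\sin r)^{1/2}|P_\ell(\cos r)|\le\ell^{-1/2}$ (Szegő, 1975, Theorem 7.3.3), so $\sup|j_\ell|\lesssim(1+\ell)^{-1/2}$. Since $j_\ell$ is a trigonometric polynomial of degree $\ell+1$, Bernstein's inequality gives $\sup|j_\ell'|\lesssim(1+\ell)^{1/2}$. We conclude as in Step 3. ∎

### A.2 Limits of null models

Rescale $\gamma$ to take values in $[0,1]^q$. Let $X=(X_{ij})_{i\ne j}$ be the infinite array with $X_{ij}=(a_{ij},b_{ij},c_{ij})$. Let $K_{ij}$ be the conditional law of $(a_{ij},b_{ij})$ given $(U_i,U_j)$, and write $K=K_{12}$. Let $\mathcal G$ be generated by all $X_{ij}$ with $\{i,j\}\ne\{1,2\}$.

The next lemma replaces an edge by paths, as with the connectors of Lovász and Szegedy (2009).

**Lemma A.4.** Up to null sets, $K$ and $c$ are $\mathcal G$-measurable.

*Proof.* For $|h|\le1$, take the spectral decomposition
$$
\mathbb E\{h(X_{12})\mid U_1,U_2\}=\sum_m s_m\phi_m(U_1)\phi_m(U_2),\qquad \sum_m s_m^2\le1.
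$$
For $\ell\ge2$, multiply the values $h(X_{ij})$ along a path of length $\ell$ from unit 1 to unit 2. Given $(U_1,U_2)$, the products along paths with disjoint interiors are i.i.d. with mean $\sum_m s_m^\ell\phi_m(U_1)\phi_m(U_2)$. By the law of large numbers, this mean is $\mathcal G$-measurable.

The polynomial $p_r(s)=s\{1-(1-s^2)^r\}$ has no term of degree below three, so $\sum_m p_r(s_m)\phi_m(U_1)\phi_m(U_2)$ is $\mathcal G$-measurable. Its squared $L^2$ distance from $\mathbb E\{h(X_{12})\mid U_1,U_2\}$ is $\sum_m s_m^2(1-s_m^2)^{2r}$, which tends to zero as $r\to\infty$. Apply this to all monomials $h$. ∎

**Lemma A.5.** Let $\gamma$ be smoothing. Suppose that $P_m\in\mathcal P_0$, $P\in\mathcal P$, and the law of $X$ under $P_m$ converges weakly to its law under $P$. Then $P$ is masked.

*Proof.* Under $P_m$, let $H_m$ be the conditional law of $b$ given $c$. It is a function of $c$, with values in the compact metrizable space of probability measures on $[0,1]$. Pass to a subsequence along which $(X,H_m)$ converges in law to some $(X,H)$. Write $\mathbb E^m$ for expectation under $P_m$.

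**Step 1. $a\perp\!\!\!\perp b\mid(c,H)$.** Since $P_m\in\mathcal P_0$, all continuous $g$ and $h$ satisfy
$$
\mathbb E^m\Big[g(a,c,H_m)\Big\{h(b)-\int h\,dH_m\Big\}\Big]=0 .
$$
This identity passes to the limit. So the conditional law of $b$ given $(a,c,H)$ is $H$, which proves the claim.

**Step 2. $H\perp\!\!\!\perp K\mid c$.** Let $z$ be a monomial in the entries that generate $\mathcal G$. Condition on $(U_i)_{i\ge3}$ and all dyad errors. Because $z$ does not involve the dyad $\{1,2\}$, it becomes a function of $U_1$ times a function of $U_2$, each bounded by one. By convexity of the norm, $\|z\|_*\le1$ under every model.

Choose grid partitions $\mathcal I_k$ whose cell boundaries are $\nu_{\mathbb T}$-null. For continuous $g$ with $|g|\le1$, Lemma A.2 and the fact that $H_m$ is a function of $c$ give
$$
\big|\mathbb E^m\{g(H_m)(z-\mathbb E_k^mz)\}\big|\le2M\omega_k .
$$
For fixed $k$,
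$$
\mathbb E^m\{g(H_m)\mathbb E_k^mz\}=\sum_{I\in\mathcal I_k}\frac{\mathbb E^m\{g(H_m);c\in I\}\,\mathbb E^m(z;c\in I)}{P_m(c\in I)},
$$
with $0/0=0$. Each term converges to its counterpart for $(X,H)$. For cells with $P(c\in I)=0$, this holds because the term is bounded by $P_m(c\in I)$. Hence
$$
|\mathbb E\{g(H)(z-\mathbb E_kz)\}|\le2M\omega_k .
$$
Let $k\to\infty$. By Lemmas A.1 and A.2, $\omega_k\to0$ and $\mathbb E_kz\to\mathbb E(z\mid c)$ in $L^1$. Therefore
$$
\mathbb E\{g(H)z\}=\mathbb E\{g(H)\mathbb E(z\mid c)\}=\mathbb E[\mathbb E\{g(H)\mid c\}\,z].
$$
The monomials form a multiplicative class generating $\mathcal G$, and $c$ is $\mathcal G$-measurable. Thus $\mathbb E\{g(H)\mid\mathcal G\}=\mathbb E\{g(H)\mid c\}$. Since $K$ is $\mathcal G$-measurable by Lemma A.4, the claim follows.

**Step 3. Return to the features.** On the probability space of $P$, use independent randomness to draw $H$ from its conditional law given $(a,b,c,K)$. Steps 1 and 2 remain true. Given $(U_1,U_2)$, the pair $(a,b)$ has law $K$, so the law of $H$ given $(U_1,U_2)$ depends only on $(c,K)$. By Step 2 it depends only on $c$. Encoding $H$ as a real variable gives (3.1). ∎

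## B. Proofs of the main results

### B.1 Proof of Theorem 3.1

**Part 1.** Enumerate the monomials in the entries of $X$ as $z_1,z_2,\ldots$, where $z_s$ involves only the first $q_s\ge1$ units. Put $\theta(P)=(\mathbb E_Pz_s)_s$ and
$$
\rho(\theta,\theta')=\sum_s2^{-s}q_s^{-1}|\theta_s-\theta_s'| .
$$
Let $\hat\theta_s$ be the average of $z_s$ over $\lfloor n/q_s\rfloor$ disjoint blocks of units, or zero if $n<q_s$. In either case $\mathbb E_P|\hat\theta_s-\theta_s(P)|\le(q_s/n)^{1/2}$. So $\mathbb E_P\,\rho(\hat\theta,\theta(P))\le n^{-1/2}$. Define
$$
\varphi_n=\mathbf 1\Big\{\inf_{P'\in\mathcal P_0}\rho(\hat\theta,\theta(P'))>\frac1{\alpha\sqrt n}\Big\}.
$$
This test has level $\alpha$ by Markov's inequality.

Its power at $P$ tends to one unless $\rho(\theta(P_m),\theta(P))\to0$ for some $P_m\in\mathcal P_0$. In that case all moments of $X$ converge, so its law converges weakly, and $P$ is masked by Lemma A.5. Thus $\varphi_n$ is consistent against every model that is not masked.

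Finally, suppose that $P$ is masked and $B$ is noiseless. By (3.1), $b\perp\!\!\!\perp H\mid c$ and $b\perp\!\!\!\perp a\mid(c,H)$. Together these give $b\perp\!\!\!\perp(a,H)\mid c$, so $P\in\mathcal P_0$. The case of noiseless $A$ is symmetric.

**Part 2.** If $\gamma$ is not smoothing, there are $\varepsilon>0$ and regions $E_m$ whose densities $h_m=d\nu_{E_m}/d\nu_{\mathbb T}\in[0,1]$ are pairwise at least $\varepsilon$ apart in $L^1(\nu_{\mathbb T})$. Along a subsequence, $h_m$ converges weakly in $L^2(\nu_{\mathbb T})$ to some $h$, and $\|h_m-h\|_1\ge\varepsilon/2$. Define $P_m$ by
$$
T_i\sim\mu,\qquad S_i=\mathbf 1\{T_i\in E_m\},\qquad b_{ij}=S_iS_j,\qquad a_{ij}=\mathbf 1\{h_m(c_{ij})>h(c_{ij})\}.
$$
Then $P_m\in\mathcal P_0$, since $a$ is a function of $c$. Also $\mathbb E^m(b\mid c)=h_m(c)$.

Along a further subsequence, the law of $((T_i,S_i)_i,(a_{ij})_{i\neq j})$ converges weakly. The limit is exchangeable, and its restrictions to disjoint sets of units are independent. By the Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7), such an array can be represented with $(T_i,S_i)$ a function of i.i.d. $U_i$, and $a_{ij}$ a symmetric function of $(U_i,U_j)$ and an independent dyad error. With $b_{ij}=S_iS_j$, this defines a model $P\in\mathcal P$ in which $B$ is noiseless.

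On $n$ units, all these laws have density at most one with respect to the product of $\mu^{\otimes n}$ and counting measure. A bounded measurable $g$ can be approximated by continuous functions in $L^1$ of that product measure. Hence
$$
\mathbb E^m g(T_1,\ldots,T_n,A,B)\to\mathbb E_P\,g(T_1,\ldots,T_n,A,B).\tag{B.1}
$$
In particular $P$ is undetectable. By (B.1) again, $\mathbb E_P(b\mid c)=h(c)$ and
$$
\psi=\lim_m\mathbb E^m[a\{b-h(c)\}]=\lim_m\int(h_m-h)_+\,d\nu_{\mathbb T}\ge\varepsilon/4,
$$
where the last step uses $\int(h_m-h)\,d\nu_{\mathbb T}\to0$. ∎

### B.2 Proof of Theorem 3.2

The positive statements follow from Lemmas A.1 and A.3.

Suppose that the norm has a facet, with vector $u$. Let $Y=T_1-T_2$ for uniform sites. The density of $Y$ is positive near zero, and $\{x:\|x\|=|u^\top x|\}$ is a cone, so $\mathbb P(\|Y\|=|u^\top Y|)>0$.

The measure $\nu^s=\mathbb E\{\cos(su^\top Y);\|Y\|\in\cdot\}$ is a sum of two elements of $\mathcal V$. By the Riemann–Lebesgue lemma, $\nu^s(J)\to0$ for every Borel set $J$ as $s\to\infty$. If $\gamma$ were smoothing, Lemma A.1 would force $\nu^s\to0$ in total variation. However, as $R\to\infty$,
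$$
\frac1R\int_0^R\!\!\int\cos(sr)\,\nu^s(dr)\,ds=\mathbb E\,\frac1R\int_0^R\cos(s\|Y\|)\cos(s|u^\top Y|)\,ds\to\tfrac12\mathbb P(\|Y\|=|u^\top Y|)>0,
$$
which is a contradiction. ∎

### B.3 Proof of Theorem 3.3

Consistency against models that are not masked was shown in Section B.1. Let $P$ be masked. As in Shah and Peters (2020), we hide a variable in the fine structure of the conditioning variable.

Let $h(r,\cdot)$ be the quantile function of $H$ given $c=r$, and let $Q(K,c,H)$ be the conditional law of $(a,b)$ given $(K,c,H)$. Since $H\perp\!\!\!\perp K\mid c$,
$$
\int_0^1Q(K,c,h(c,t))\,dt=K\quad\text{almost surely}.\tag{B.2}
$$
For the same reason, $\mathbb E\{Q(K,r,h(r,t))\mid c=r\}$ is the law of $(a,b)$ given $c=r$ and $H=h(r,t)$. By (3.1), it is a product measure for almost every $(r,t)$, with $r$ distributed as $c$ and $t$ independent and uniform.

Let $v$ be a random function that is constant on each cell of $\mathcal I_k$, with i.i.d. uniform values. For fixed $v$, define $P_v\in\mathcal P$ by keeping the features and drawing the pairs $(a_{ij},b_{ij})$ independently from
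$$
Q\big(K_{ij},\,c_{ij},\,h(c_{ij},v(c_{ij}))\big).
$$
Each $v(r)$ is uniform, so Fubini's theorem shows that $P_v\in\mathcal P_0$ for almost every $v$.

Now average over $v$. On the event that the $N$ values $c_{ij}$ fall in distinct cells, (B.2) shows that the dyads are, given the features, independent with laws $K_{ij}$. This is their law under $P$. Since $\gamma$ is atomless, the $c_{ij}$ are almost surely distinct, so the probability of this event tends to one as $k\to\infty$. Hence the law of the data under $P$ is a total variation limit of mixtures of null laws, and $P$ is undetectable. ∎

### B.4 Proof of Theorem 4.1

Put
$$
e^k=a-\mathbb E_ka,\qquad f^k=b-\mathbb E_kb,\qquad\delta_a=e^k-e,\qquad\delta_b=f^k-f .
$$
All of these lie in $[-1,1]$, and $\delta_a,\delta_b$ are functions of $c$ with $\mathbb E_k\delta_a=\mathbb E_k\delta_b=0$. The density bound gives
$$
\mathbb P(c\in I\mid U_1)\lesssim1/k\qquad(I\in\mathcal I_k).\tag{B.3}
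$$
Since $\Pi$ is an orthogonal projection, $\hat e=e^k-\Pi e^k$, $\hat f=f^k-\Pi f^k$ and
$$
\hat\psi=\langle e^k,f^k\rangle-\langle\Pi e^k,\Pi f^k\rangle.\tag{B.4}
$$

**Step 1. The cost of estimating the class means.** Fix a class $I$ with $p_I=\mathbb P(c\in I)>0$. Let $N_I$ be the number of dyads in it, and let $Z_I$ be the sum of $e^k_{ij}$ over them. Then $\mathbb EN_I=Np_I$ and $\mathbb EZ_I=0$. Disjoint dyads are independent, so by (B.3) both variances are at most
$$
Np_I+2nN\,\mathbb P(c_{12}\in I,c_{13}\in I)\lesssim Np_I(1+n/k).
$$
Since $|Z_I|\le N_I$, with the convention $0/0=0$,
$$
\frac{Z_I^2}{N_I}\le\frac{2Z_I^2}{Np_I}+\frac{Np_I}2\,\mathbf 1\{N_I<Np_I/2\}.
$$
By Chebyshev's inequality, the right side has expectation $\lesssim1+n/k$. Summing over the classes, and arguing in the same way for $f^k$, gives
$$
\mathbb E\|\Pi e^k\|_n^2+\mathbb E\|\Pi f^k\|_n^2\lesssim k/n^2+1/n.\tag{B.5}
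$$

**Step 2. Comparison with the oracle.** Let $\varepsilon=(1+\|b\|_*)k^{-1/2}$ and $y=e^kf^k-ef=\delta_af^k+e\delta_b$. For any $\chi=\chi(U_1)$ with $|\chi|\le1$,
$$
\mathbb E(\chi y)=\mathbb E\{(\chi b)\,\delta_a\}-\mathbb E\{\chi\,(\delta_a\mathbb E_kb)\}+\mathbb E(\chi e\delta_b).
$$
We have $\|\chi b\|_*\le\|b\|_*$ and $\|\chi\|_*\le1$. Both $\delta_a$ and $\delta_a\mathbb E_kb$ are functions of $c$, bounded by one, with zero class means. The last term is at most $\mathbb E|\delta_b|$ in absolute value. By Lemmas A.2 and A.3, each of the three terms is $\lesssim\varepsilon$.

Taking $\chi$ to be the sign of $\mathbb E(y\mid U_1)$, and then arguing in the same way with $\delta_a$ in place of $y$, we obtain
$$
\mathbb E|\mathbb E(y\mid U_1)|\lesssim\varepsilon,\qquad\mathbb E|\mathbb E(\delta_a\mid U_1)|\lesssim k^{-1/2}.\tag{B.6}
$$
Since $|y|\le2$, the average $N^{-1}\sum_{i<j}y_{ij}$ has mean $O(\varepsilon)$ and variance $\lesssim\varepsilon/n+n^{-2}$. Its expected absolute value is therefore $\lesssim\varepsilon+1/n$. Together with (B.4) and (B.5), this proves (4.1).

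**Step 3. Studentization.** Assume (4.2), and take any sequence of models in $\mathcal P(L,\eta_0)$. By (4.1) and Hoeffding's projection for bounded arrays,
$$
\sqrt n(\hat\psi-\psi)=\frac2{\sqrt n}\sum_{i=1}^n\{g(U_i)-\psi\}+o_{\mathbb P}(1),\qquad g(U_1)=\mathbb E(ef\mid U_1).
$$
The summands are i.i.d. and bounded, with variance $\eta\ge\eta_0$, so the central limit theorem applies.

By (B.5) and exchangeability, replacing $(\hat e,\hat f)$ by $(e^k,f^k)$ changes a row mean by $o(1)$ in $L^1$. Given $U_1$, the entries in the first row of $e^kf^k$, or of $e^k$, are i.i.d. and bounded. With (B.6), this gives
$$
\mathbb E|(\hat e\hat f)_{1\cdot}-g(U_1)|\to0,\qquad\mathbb E|\hat e_{1\cdot}-\mathbb E(e\mid U_1)|\to0.\tag{B.7}
$$
All terms are bounded, so $\hat\eta-\eta\to0$ in probability. Slutsky's theorem completes the proof. ∎

### B.5 Proof of Theorem 4.2

Under $\mathrm H_{0\mathrm s}$, the law of $(A,B_\pi,C)$ does not depend on $\pi$, which gives finite-sample validity.

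For the limit, take any sequence of models in $\mathcal P(L,\eta_0)$, and let $\pi$ be uniform and independent of the data. Write $\mathbb E^\pi$ for expectation over $\pi$ alone. Let $\tilde B$ be $B$ minus its off-diagonal mean, and set
$$
x_i=\frac1{n-2}\sum_{j\ne i}\hat e_{ij},\qquad y_i=\frac1{n-2}\sum_{j\ne i}\tilde b_{ij}.
$$
These scores are bounded and sum to zero. By (B.7) and the law of large numbers,
$$
n^{-1}\sum_ix_i^2=\eta_e+o_{\mathbb P}(1),\qquad n^{-1}\sum_iy_i^2=\eta_b+o_{\mathbb P}(1).\tag{B.8}
$$

**Step 1. The numerator.** Since $\Pi\hat e=0$, we have $\hat\psi^\pi=\langle\hat e,\tilde B_\pi\rangle$. For two bounded, centered, symmetric arrays, the decomposition of Barbour and Chen (2005), restated by Shi and Ding (2024), gives
$$
\hat\psi^\pi=\frac{2(n-2)}{n(n-1)}\sum_ix_iy_{\pi(i)}+R,\qquad\mathbb E^\pi R^2=O(n^{-2}).
$$
For bounded centered scores whose mean squares stay away from zero, the standardized sum $\sum_ix_iy_{\pi(i)}$ is asymptotically normal (Hoeffding, 1951). Its variance is $\sum x_i^2\sum y_i^2/(n-1)$. So the permutation law of $\sqrt n\,\hat\psi^\pi/\{2(\eta_e\eta_b)^{1/2}\}$ tends to $\mathcal N(0,1)$ in probability.

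**Step 2. The permuted class means are negligible.** Two entries of $\tilde B_\pi$ have permutation covariance at most one in absolute value. For disjoint dyads the covariance is $O(1/n)$, because the entries of $\tilde B$ sum to zero.

Let $V_I\le N_I^2$ count the ordered pairs of distinct dyads in class $I$ that share a unit. Summing over nonempty classes,
$$
N\,\mathbb E^\pi\|\Pi\tilde B_\pi\|_n^2\lesssim\sum_I\frac{N_I+V_I+N_I^2/n}{N_I}\le k+\sum_IV_I^{1/2}+\frac Nn .
$$
By (B.3), $\mathbb E\sum_IV_I\lesssim n^3/k$. The Cauchy–Schwarz inequality then gives $\mathbb E\sum_IV_I^{1/2}\lesssim n^{3/2}$. Hence $\|\Pi\tilde B_\pi\|_n\to0$ in probability.

**Step 3. The denominator.** We have $\hat f^\pi=\tilde B_\pi-\Pi\tilde B_\pi$ and $\hat\psi^\pi=o_{\mathbb P}(1)$. Therefore
$$
\hat\eta^\pi=\frac1{n(n-1)(n-2)}\sum_{i,j,l\text{ distinct}}\hat e_{ij}\hat e_{il}\,\tilde b_{\pi(i)\pi(j)}\tilde b_{\pi(i)\pi(l)}+o_{\mathbb P}(1).
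$$
The permutation mean of this average is $(n^{-1}\sum x_i^2)(n^{-1}\sum y_i^2)+O(1/n)$. Its permutation variance is $O(1/n)$, because terms with disjoint triples have covariance $O(1/n)$ and a fraction $O(1/n)$ of pairs of triples overlap. By (B.8), $\hat\eta^\pi=\eta_e\eta_b+o_{\mathbb P}(1)$.

Slutsky's and Pólya's theorems give the limit of the permutation distribution. The claim about the rejection probability then follows from Theorem 4.1. ∎

### B.6 Proof of Proposition 4.1

Choose $\Lambda$ to be an integer multiple of $2\pi k/D$ with $\Lambda\to\infty$ and $\Lambda=o(n)$. Put $g(r)=\cos(\Lambda r-\pi/4)$ and $\xi=(\Lambda,0)^\top$. Let $T_i$ be uniform on the disc inscribed in the square, and let $R_i,S_i$ be Bernoulli$(1/2)$, all independent. Set
$$
a_{ij}=\tfrac14\{1+g(c_{ij})+R_i+R_j\},\qquad b_{ij}=\tfrac14[1+\cos\{\xi^\top(T_i-T_j)\}+S_i+S_j].
$$
Then $\mathrm H_{0\mathrm c}$ holds, $\|b\|_*\le1$, and $\eta_e,\eta_b\ge2^{-6}$. Also $\mathbb E(ef\mid U_1)=\frac14(R_1-\frac12)\mathbb E(f\mid U_1)$, which gives $\eta\ge2^{-12}$.

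By isotropy,
$$
16\,\mathbb E(e^kf^k)=\mathbb E[\{g(c)-\mathbb E_kg(c)\}J_0(\Lambda c)].
$$
The density of $c$ is Lipschitz and vanishes at zero, and $g$ integrates to zero over each class. Integration by parts gives $\mathbb E|\mathbb E_kg(c)|=O(1/\Lambda)$. The expansion $J_0(s)=\{2/(\pi s)\}^{1/2}\cos(s-\pi/4)+O(s^{-3/2})$ then yields
$$
16\,\mathbb E(e^kf^k)=\{1+o(1)\}(2\pi\Lambda)^{-1/2}\,\mathbb E(c^{-1/2}),
$$
which is of larger order than $n^{-1/2}$. By (B.4) and (B.5), $\hat\psi=\mathbb E(e^kf^k)+O_{\mathbb P}(n^{-1/2})$. Since $\hat\eta\le1$, and $\hat\eta>0$ with probability tending to one as noted next, $W\to\infty$ in probability.

In Step 3 of Section B.4 and in Section B.5, the analysis of $\hat\eta$ and $W^\pi$ used the lower bound on $k$ only to make the left sides of (B.6) tend to zero. This still holds here. We have $\mathbb E|\delta_b|\to0$ and $\mathbb E|\mathbb E_kg(c)|\to0$. Moreover, $\mathbb E\{g(c)\mid U_1\}$ and $\mathbb E\{g(c)b\mid U_1\}$ tend to zero by the Riemann–Lebesgue lemma along rays from $T_1$, and $\mathbb E_kb\to1/2$ in $L^1$. Hence $\hat\eta-\eta\to0$ and the permutation distribution tends to $\mathcal N(0,1)$. The test therefore rejects with probability tending to one. ∎

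### B.7 Proof of Theorem 4.3

Under $\mathrm H_{0\mathrm c}$, clearly $\Delta=0$. Conversely, the expected covariance in the definition of $\Delta$ equals
$$
\mathbb E\big(\mathbf 1\{a\le x,c\le Dr\}\,[\exp(-sb)-\mathbb E\{\exp(-sb)\mid c\}]\big).
$$
It is jointly right-continuous, is continuous in $(r,s)$, and vanishes at $x=1$. If $\Delta=0$, it therefore vanishes everywhere. Then $\mathbb E\{\exp(-sb)\mid a,c\}=\mathbb E\{\exp(-sb)\mid c\}$ for all rational $s\in[0,1]$. Uniqueness of Laplace transforms gives $\mathrm H_{0\mathrm c}$.

When $B$ is of negative type, $\exp(-sb)$ is an inner product of unit vectors in a Hilbert space (Schoenberg, 1938). So $\|\exp(-sb)\|_*\le1$. Apply (4.1) with $k=n$ to the transformed networks. The oracle average has standard deviation $O(n^{-1/2})$, so each expected covariance is estimated with mean absolute error $\lesssim n^{-1/2}$. Integration gives the bound on $\mathbb E|\hat\Delta-\Delta|$, and Markov's inequality gives the level and the power.

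For the lower bound, take uniform sites and, independently of them, binary attributes with $\mathbb P(S_i=1)=1/4$ and $\mathbb P(R_i=1\mid S_i)=1/2+\varepsilon S_i$. Set $a_{ij}=\max(R_i,R_j)$ and $b_{ij}=(S_i-S_j)^2$. The null holds at $\varepsilon=0$, and
$$
\operatorname{Cov}(\mathbf 1\{a=0\},b)=-\tfrac3{32}\varepsilon-\tfrac3{128}\varepsilon^2,
$$
so $\Delta\gtrsim\varepsilon$. The Kullback–Leibler divergence of the sample from its law at $\varepsilon=0$ is at most $n\varepsilon^2$. For $\varepsilon=\alpha/\sqrt n$, Pinsker's inequality bounds the power of any level-$\alpha$ test by $\alpha+\alpha/\sqrt2<2\alpha$. ∎
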